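\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\avar}{\textup{AVaR}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{Risk Forms: Kusuoka Representation for Unbounded Models and Arbitrary State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the dual and Kusuoka representations of risk forms, due to Dentcheva and Ruszczy\'nski, to every Polish state space and every rearrangement invariant space of integrable models. No continuity is assumed. The mixtures of Average Values at Risk are supplemented by tail terms, which vanish on $\Lc_p$ but cannot be omitted in general. On infinite state spaces, we characterize in this way all law invariant, monotonic, and convex forms, including those that are not consistent with the increasing convex order. On a space of $n$ points, such forms have a Kusuoka representation for all models with at most $n-2$ values, and this bound is sharp.
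\end{abstract}

\section{Introduction}

Kusuoka's theorem \cite{Kus} expresses a law invariant coherent measure of risk on $\Lc_\infty$ as a supremum of comonotonically additive ones, and identifies the latter with mixtures of Average Values at Risk. The convex case is treated in \cite{FRG} and the comonotonically convex case in \cite{SY}. The original continuity assumption, the \emph{Fatou property}, is shown to be automatic in \cite{JST}. These results concern one atomless probability measure.

Dentcheva and Ruszczy\'nski \cite{DR} introduced \emph{risk forms} $\rho[Z,P]$, in which both the function $Z$ and the probability measure $P$ on a Polish space $\Xc$ vary. They proved that a comonotonically convex form consistent with the increasing convex order has dual and Kusuoka representations, with one dual set serving all $P$. Their theorem requires that $Z$ be bounded and $\Xc$ uncountable. In their conclusions, they conjecture a generalized Kusuoka representation for unbounded functions. A particular class of forms defined on integrable functions is studied in \cite{DRmini}.

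Two obstacles are known from the theory with a fixed measure. First, the representations available for unbounded functions assume the Fatou property or weak lower semicontinuity; see \cite{GLMX} for Orlicz spaces and \cite{BKMS} for general spaces. On $\Lc_p$ this is automatic for real-valued convex risk measures. In general it is not: Chen, Gao, Leung, and Li \cite{CGLL} show that it may fail at every loss whose upper tails do not vanish in norm, and they characterize the spaces in which it holds at all other losses. These works give no Kusuoka representation where the Fatou property fails. Second, on spaces with atoms law invariance is not sufficient. One assumes consistency with a stochastic order \cite{Dana,GZ}, or the existence of a coherent extension to \emph{all} finite distributions, as Noyan and Rudolf do \cite{NR}.

Our main contribution is a Kusuoka representation that needs neither continuity nor consistency with the increasing convex order. After fixing the setting in Section \ref{s:models}, we prove in Section \ref{s:rearr} that the supremum of \emph{any} positive linear functional over the rearrangements of its argument is comonotonically additive, whenever it is finite. In Section \ref{s:LI}, we deduce that every law invariant, monotonic, and convex form on an infinite space is a maximum of penalized comonotonically additive coherent forms. Each of these is a mixture of Average Values at Risk, corrected by two tail terms. To our knowledge, this is new also for a fixed atomless measure. The closest related tool is the uniform majorization of Kalton and Sukochev \cite{KS}, developed for symmetric norms that do not respect the Hardy--Littlewood order; our proof does not use it.

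The second contribution, in Sections \ref{s:icx} and \ref{s:tails}, concerns the axioms of \cite{DR}. We remove both boundedness and uncountability from their theorem. Only one tail term remains, and it is linear in the function $s\mapsto\avar_s$. It vanishes for functions of polynomial growth and measures with matching moments, but not for models with exponential tails. The conjectured representation therefore holds on all our domains with a tail term, and fails on some of them without it.

Finally, in Section \ref{s:finite}, we determine how many states are needed for convexity and law invariance to imply the representation. Models with $k\ge2$ values require $k+2$ states; $k+1$ states do not suffice. This is a sharp finite counterpart of the extension condition of \cite{NR}.

\section{Risk Models with Unbounded Outcomes}
\label{s:models}

Let $\Xc$ be a nonempty Polish space and $\Pc(\Xc)$ the set of its Borel probability measures. We equip $I=(0,1)$ with the Lebesgue measure $m$ and identify Borel functions on $I$ that agree almost everywhere. Equality of distributions is denoted by $\sim$. The left-continuous quantile function of $f:I\to\Rb$ is denoted by $\varPhi[f]$, and that of $Z:\Xc\to\Rb$ under $P$ by $\varPhi[Z,P]$.

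\begin{definition}
A \emph{model space} is a vector space $E$, with $\Lc_\infty(I)\subset E\subset \Lc_1(I)$, such that $g\in E$ whenever $|g|\le |f|$ or $g\sim f$ for some $f\in E$. A \emph{model} is a pair $[Z,P]$ of a Borel function $Z$ and $P\in\Pc(\Xc)$, with $\varPhi[Z,P]\in E$. The set of models is $\Db_E$. A \emph{risk form} is a functional $\rho:\Db_E\to\Rb$ that is normalized and translation equivariant:
\[
\rho[0,P]=0,\qquad \rho[Z+c,P]=\rho[Z,P]+c,\quad c\in\Rb.
\]
\end{definition}

The space $E$ carries no topology. If $\Xc$ is finite, all models are bounded and we take $E=\Lc_\infty$. Every pair of functions on $(\Xc,P)$ has a copy on $I$ with the same joint distribution. Hence the functions admissible for a given $P$ form a vector lattice.

Functions $Z$ and $V$ are \emph{comonotonic} if $(Z(x)-Z(x'))(V(x)-V(x'))\ge0$ for all $x,x'$; on $I$, this refers to suitable representatives. A form is \emph{monotonic}, \emph{convex}, or \emph{positively homogeneous} if every $\rho[\,\cdot\,,P]$ is so. It is \emph{comonotonically convex} if the convexity inequality holds for comonotonic pairs. It is \emph{law invariant} if $\rho[Z,P]$ depends only on $\varPhi[Z,P]$. We write $f\preceq g$ if $\int(f-c)_+\,dm\le\int(g-c)_+\,dm$ for all $c\in\Rb$. A form is \emph{consistent with the increasing convex order} if
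\[
\varPhi[Z,P]\preceq\varPhi[V,Q]\ \Longrightarrow\ \rho[Z,P]\le\rho[V,Q].
\]
This implies monotonicity and law invariance. The setting of \cite{DR} is the case $E=\Lc_\infty$, because truncation extends a law invariant form from bounded to essentially bounded functions and preserves the properties above.

For $f\in\Lc_1$, we put
\[
L_f(s)=\int_{1-s}^1\varPhi[f](p)\,dp,\qquad a_f(s)=\avar_s(f)=\frac{L_f(s)}{s},\quad s\in(0,1],
\]
and $\avar_0(f)=\operatorname{ess\,sup}f$. For a law invariant functional $\sigma$ on $E$, we abbreviate $\sigma(\varPhi[Z,P])$ to $\sigma[Z,P]$.

\begin{definition}
A functional $\sigma:E\to\Rb$ is \emph{generalized spectral} if it is law invariant, monotonic, translation equivariant, sublinear, and additive on comonotonic pairs. The set of these functionals is $\Sigma(E)$.
\end{definition}

We use four standard facts.
\begin{itemize}
\item[(F1)] We have $\avar_s\in\Sigma(\Lc_1)$ for $s\in(0,1]$. Moreover, $f\preceq g$ if and only if $a_f\le a_g$ (see \cite{FS}).
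\item[(F2)] The elements of $\Sigma(\Lc_\infty)$ are exactly the functionals $\int_{[0,1]}\avar_s(\cdot)\,\lambda(ds)$ with $\lambda\in\Pc([0,1])$ (see \cite{Kus,JST} or \cite[Th.~3.6]{Tas}).
\item[(F3)] A real-valued convex function $F$ on a vector space has a linear subgradient $\ell$ at every point, by the Hahn--Banach theorem. If the space consists of functions and $F$ is monotonic and translation equivariant, then $\ell$ is positive and $\ell(\1)=1$.
\item[(F4)] If $f$ and $g$ are countably valued and $h'\sim\varphi(f,g)$, then $h'=\varphi(f',g')$ for some $(f',g')\sim(f,g)$. It suffices to split each level set of $h'$ into sets of prescribed measures.
\end{itemize}

The countably valued elements of $E$ form a vector lattice, denoted by $E_d$. The next lemma transfers properties of a form to functions on $I$.

\begin{lemma}
\label{l:real}
Let $f,g\in E$. Suppose that $\Xc$ is uncountable, or that the distribution of $(f,g)$ is discrete with at most $|\Xc|$ atoms. Then models $[Z,P]$ and $[V,P]$ exist such that $(Z,V)\sim(f,g)$ under $P$. If $f\le g$, or if $f$ and $g$ are comonotonic, the same relation can be required of $Z$ and $V$ everywhere on $\Xc$.
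\end{lemma}
\begin{proof}
In the first case, as in \cite{DR}, we transport $m$ and suitable representatives of $f$ and $g$ by a Borel isomorphism between $I$ and $\Xc$. In the second case, let $(Z,V)$ map $\Xc$ onto the set of atoms, and let $P$ put the mass of each atom on one of its preimages.
\end{proof}

With a law invariant form we associate the functional
\begin{equation}
\label{R}
R(f)=\rho[Z,P]\quad\text{whenever}\quad \varPhi[f]=\varPhi[Z,P].
\end{equation}
It is translation equivariant. On pairs covered by Lemma \ref{l:real}, it inherits monotonicity, convexity, and comonotonic convexity from $\rho$.

\section{Rearrangements of Positive Functionals}
\label{s:rearr}

If $\ell(f)=\int f\xi\,dm$, the Hardy--Littlewood theorem gives
\[
\sup_{f'\sim f}\ell(f')=\int\varPhi[f]\,\varPhi[\xi]\,dm,
\]
which is comonotonically additive in $f$. The classical proof of Kusuoka's theorem rests on this identity. A subgradient of a risk form on $E$ may have no density, so we have to prove the additivity directly. We start from the classical decomposition of a circulation into cycles, in the version that we need.

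\begin{lemma}
\label{l:cycles}
Let $f\sim f'$ be countably valued. Up to a null set, $I$ is a countable disjoint union of sets, called \emph{cycles}, with the following property. Each cycle has a finite partition $C_1,\dots,C_r$ into sets of equal measure such that
\[
f=v_j\quad\text{and}\quad f'=v_{\pi(j)}\quad\text{on } C_j,
\]
where $v_1<\dots<v_r$ and $\pi$ is a permutation of $\{1,\dots,r\}$.
\end{lemma}
\begin{proof}
Consider the directed graph on the values of $f$, with arc weights $b(v,w)=m\{f=v,\,f'=w\}$. The weights are summable and balanced: $\sum_w b(v,w)=\sum_w b(w,v)$. Enumerate the simple directed circuits, including loops. For each of them in turn, subtract its smallest current weight from all its arcs. The limiting weights $b'$ are nonnegative, summable, and balanced, and they vanish on some arc of every circuit.

Suppose $b'(v,w)>0$. Let $W$ consist of $w$ and all values reachable from $w$ along arcs of positive weight. Then $v\notin W$, so a positive weight enters $W$, while no weight leaves it. This contradicts the sum of the balance equations over $W$. Hence $b'=0$.

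We split each set $\{f=v,\,f'=w\}$ according to the amounts subtracted from the arc $(v,w)$. The pieces belonging to one circuit form a cycle.
\end{proof}

\begin{theorem}
\label{t:HL}
Let $\ell$ be a positive linear functional on $E_d$ such that $\ell(\1)=1$ and
\begin{equation}
\label{sigma}
\sigma(f)=\sup\{\ell(f'): f'\sim f\}<\infty\quad\text{for all } f\in E_d.
\end{equation}
Then $\sigma$ is comonotonically additive and extends to an element of $\Sigma(E)$.
\end{theorem}
\begin{proof}
Law invariance, positive homogeneity, and translation equivariance are immediate. Monotonicity and subadditivity follow from (F4). In particular,
\begin{equation}
\label{lip}
|\sigma(f)-\sigma(g)|\le\sigma(|f-g|).
\end{equation}
Let $f,g\in E_d$ be comonotonic. We have to show that $\sigma(f+g)\ge\sigma(f)+\sigma(g)$.

\emph{Step 1: a geometric grid.} For $\theta>1$, let $G_\theta=\{0\}\cup\{\pm\theta^k:k\in\mathbb{Z}\}$. Rounding toward zero to $G_\theta$ is a nondecreasing map that moves a number $y$ by at most $(\theta-1)|y|$. It preserves comonotonicity. By \eqref{lip}, its effect on $\sigma(f)$, $\sigma(g)$, and $\sigma(f+g)$ vanishes as $\theta\downarrow1$. We may thus fix $\theta$ and assume that $f$ and $g$ take values in $G_\theta$.

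\emph{Step 2: exchanges.} Fix $\eta>0$. By (F4), we may replace $(f,g)$ with a pair of the same joint distribution, for which $h=f+g$ satisfies $\ell(h)\ge\sigma(h)-\eta$. The new pair is still comonotonic.

Suppose $A_1,B_1,A_2,B_2,\dots$ are pairwise disjoint sets, $m(A_i)=m(B_i)$, and
\[
h(t')-h(t)\ge c_i>0\quad\text{for all } t\in A_i,\ t'\in B_i.
\]
We claim that
\begin{equation}
\label{exchange}
u=\sum_i c_i(\1_{B_i}-\1_{A_i})\in E_d\quad\text{and}\quad \ell(u)\ge-\eta.
\end{equation}
After splitting each pair $(A_i,B_i)$ into countably many pairs of sets of equal measure, we may assume that $h$ is constant on each $A_i$ and each $B_i$. Let $d_i\ge c_i$ be the difference of these constants. For a set of indices $J$, put
\[
e_J=\sum_{i\in J}d_i(\1_{B_i}-\1_{A_i}).
\]
Subtracting $e_J$ from $h$ exchanges its values on $A_i$ and $B_i$, $i\in J$. Thus $h-e_J\sim h$, which gives $e_J\in E_d$ and $\ell(e_J)\ge\ell(h)-\sigma(h)\ge-\eta$. Let $e$ correspond to the set of all indices, and let $J_k=\{i:c_i/d_i\ge k/N\}$. Then
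\[
|u|\le|e|,\qquad \Big|u-\frac1N\sum_{k=1}^N e_{J_k}\Big|\le\frac{|e|}{N}.
\]
Hence $u\in E_d$ and $\ell(u)\ge-\eta-\ell(|e|)/N$ for every $N$. This proves \eqref{exchange}.

\emph{Step 3: arbitrary rearrangements.} Fix $f'\sim f$ and an integer $M\ge1$. On each cycle of Lemma \ref{l:cycles},
\begin{equation}
\label{layers}
f-f'=\sum_{k=1}^{r-1}(v_{k+1}-v_k)(\1_{B^k}-\1_{A^k}),
\end{equation}
where $A^k=\{f\le v_k<f'\}$ and $B^k=\{f'\le v_k<f\}$, both taken within the cycle. These two sets are disjoint and have equal measures. The values of $f$ on $B^k$ exceed those on $A^k$ by at least $v_{k+1}-v_k$. By comonotonicity, the same is true of $h$.

Call the $k$th term of \eqref{layers} \emph{outer} if $k\le M$ or $k\ge r-M$. A cycle has at most $2M$ outer terms. Let $u_i$ be the function equal on every cycle to its $i$th outer term, or to zero if there is none. Since the cycles are disjoint, \eqref{exchange} yields
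\begin{equation}
\label{outer}
\ell(u_i)\ge-\eta,\quad i=1,\dots,2M.
\end{equation}

We now estimate the remainder $w=f-f'-\sum_{i=1}^{2M}u_i\in E_d$. It vanishes on cycles with $r\le 2M+1$. On a longer cycle, the remaining terms telescope to
\[
w=v_{\kappa(j)}-v_{\kappa(\pi(j))}\quad\text{on } C_j,
\]
where $\kappa(j)$ is the integer in $[M+1,r-M]$ nearest to $j$. Let $k$ belong to this interval. The values are distinct elements of $G_\theta$, so $v_{k+M}\ge\theta^Mv_k$ if $v_k>0$, and $|v_{k-M}|\ge\theta^M|v_k|$ if $v_k<0$. As $|\kappa(j)-j|\le M$, on every cycle we obtain
\[
|w|\le\theta^{-M}\sum_{i=-2M}^{2M}\big(|v_{j+i}|+|v_{\pi(j)+i}|\big)\quad\text{on } C_j,
\]
with indices taken modulo $r$. For a fixed $i$, the function equal to $|v_{j+i}|$ on the set $C_j$ of every cycle has the distribution of $|f|$. So does the function equal to $|v_{\pi(j)+i}|$. Therefore
\begin{equation}
\label{inner}
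\ell(|w|)\le\varepsilon_M\,\sigma(|f|),\qquad \varepsilon_M=2(4M+1)\theta^{-M}.
\end{equation}

Combining \eqref{outer} with \eqref{inner} and taking the supremum over $f'$, we get
\[
\ell(f)\ge\sigma(f)-2M\eta-\varepsilon_M\sigma(|f|).
\]
The same argument applies to $g$. Since $\sigma(h)\ge\ell(f)+\ell(g)$,
\[
\sigma(f+g)\ge\sigma(f)+\sigma(g)-4M\eta-\varepsilon_M\big(\sigma(|f|)+\sigma(|g|)\big).
\]
The values of $\sigma$ here depend only on the joint distribution of $(f,g)$, which was not changed in Step 2. Letting first $\eta\downarrow0$ and then $M\to\infty$ proves the additivity.

\emph{Step 4: extension.} A monotonic and translation equivariant functional is nonexpansive in the uniform distance. For $f\in E$, we can thus define
\begin{equation}
\label{ext}
\sigma(f)=\lim_{N\to\infty}\sigma\big(\lfloor Nf\rfloor/N\big).
\end{equation}
This rounding preserves order, comonotonicity, and equality of distributions, and its error is at most $1/N$. All the properties of $\sigma$ therefore pass to the limit.
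\end{proof}

\section{Generalized Dual and Kusuoka Representations}
\label{s:rep}

For a risk form $\rho$, we define its conjugate and its dual set by
\[
\rho^*(\sigma)=\sup_{[Z,P]\in\Db_E}\big\{\sigma[Z,P]-\rho[Z,P]\big\},\qquad
\Dc_\rho=\{\sigma\in\Sigma(E):\rho^*(\sigma)<\infty\}.
\]
The set $\Dc_\rho$ is convex and does not depend on the model. Normalization gives $\rho^*\ge0$. If $\rho$ is positively homogeneous, scaling of $Z$ shows that $\rho^*=0$ on $\Dc_\rho$. The elements of the dual set have the following structure.

\begin{lemma}
\label{l:structure}
Let $\sigma\in\Sigma(E)$, and let $\lambda_\sigma$ represent its restriction to $\Lc_\infty$ as in \textup{(F2)}. Then, for all $f\in E$,
\begin{equation}
\label{structure}
\sigma(f)=\int_{[0,1]}\avar_s(f)\,\lambda_\sigma(ds)+\tau_\sigma^+(f)-\tau_\sigma^-(f),
\end{equation}
where
\[
\tau_\sigma^+(f)=\lim_{k\to\infty}\sigma\big((f-k)_+\big),\qquad
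\tau_\sigma^-(f)=-\lim_{k\to\infty}\sigma\big(-(-f-k)_+\big).
\]
All three terms are finite. The \emph{tail terms} $\tau_\sigma^\pm$ are nonnegative, vanish on $\Lc_\infty$, and do not change when a bounded function is added to $f$.
\end{lemma}
\begin{proof}
By monotonicity, the limits exist and $0\le\tau^\pm_\sigma(f)<\infty$. The identity
\[
f=\min(f_+,k)-\min(f_-,k)+(f-k)_+-(-f-k)_+,\quad k\ge0,
\]
splits $f$ into four nondecreasing functions of $f$, and $\sigma$ is additive over them. Formula (F2) applies to the first two. For every $s\in[0,1]$, their Average Values at Risk converge monotonically to $\avar_s(f_+)$ and $\avar_s(-f_-)$, whose sum is $\avar_s(f)$. The corresponding integrals stay in $[0,\sigma(f_+)]$ and in $[-\|f\|_1,0]$. Monotone convergence gives \eqref{structure}.

If $|b|\le c$, then $(f-k-c)_+\le(f+b-k)_+\le(f-k+c)_+$. This proves the last assertion for $\tau_\sigma^+$. The case of $\tau_\sigma^-$ is the same.
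\end{proof}

\subsection{Law Invariant Forms}
\label{s:LI}

We can now prove the main result.

\begin{theorem}
\label{t:main}
Let $\Xc$ be infinite and let $E$ be any model space. A risk form $\rho:\Db_E\to\Rb$ is law invariant, monotonic, and convex if and only if, for all $[Z,P]\in\Db_E$,
\begin{equation}
\label{dual}
\rho[Z,P]=\max_{\sigma\in\Dc_\rho}\big\{\sigma[Z,P]-\rho^*(\sigma)\big\}.
\end{equation}
Equivalently,
\begin{equation}
\label{Kusuoka}
\rho[Z,P]=\max_{\sigma\in\Dc_\rho}\bigg\{\int_{[0,1]}\avar_s[Z,P]\,\lambda_\sigma(ds)
+\tau^+_\sigma[Z,P]-\tau^-_\sigma[Z,P]-\rho^*(\sigma)\bigg\}.
\end{equation}
\end{theorem}
\begin{proof}
Every form $\sigma[\cdot,\cdot]$ has the three properties, so \eqref{dual} is sufficient. Its equivalence with \eqref{Kusuoka} is Lemma \ref{l:structure}.

Conversely, suppose $\rho$ has these properties. By Lemma \ref{l:real}, the functional $R$ in \eqref{R} is defined on $E_d$, where it is law invariant, monotonic, translation equivariant, and convex. We extend it from $E_d$ to $E$ as in \eqref{ext}, preserving these properties. Equation \eqref{R} holds for the extension, because
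\[
\big|\rho[Z,P]-\rho[\lfloor NZ\rfloor/N,P]\big|\le 1/N.
\]

Fix a model and put $\varPsi=\varPhi[Z,P]$. Let $\ell$ be a subgradient of $R$ at $\varPsi$, and let $c=\ell(\varPsi)-R(\varPsi)$. By (F3), $\ell$ is positive, $\ell(\1)=1$, and $\ell\le R+c$. Since $R$ is law invariant, the functional \eqref{sigma} satisfies
\[
\ell\le\sigma\le R+c\quad\text{on } E_d.
\]
Theorem \ref{t:HL} extends $\sigma$ to an element of $\Sigma(E)$. Both inequalities persist on $E$ by uniform approximation. Consequently, $\rho^*(\sigma)\le c$ and
\[
\sigma(\varPsi)-\rho^*(\sigma)\ge\ell(\varPsi)-c=\rho[Z,P].
\]
The opposite inequality holds for every element of $\Dc_\rho$, by the definition of $\rho^*$.
\end{proof}

Every real-valued law invariant convex risk measure $R$ on $E$ defines a form $R(\varPhi[Z,P])$. The theorem thus represents all such risk measures, at all points of $E$, with or without the Fatou property.

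\subsection{Forms Consistent with the Increasing Convex Order}
\label{s:icx}

Under the axioms of \cite{DR}, the state space may also be finite, and the tail terms simplify. Let $\Ac_E$ be the set of continuous functions $u$ on $(0,1]$ such that $|u|\le a_f$ for some $f\in E$. It is a vector lattice, because $a_f+a_g=a_{\varPhi[f]+\varPhi[g]}$. It contains $C[0,1]$ and every $a_f$, because $|a_f|\le a_{|f|}$.

We denote by $\Sigma_{\preceq}(E)$ the set of real-valued functionals on $E$ of the form
\begin{equation}
\label{icx-spectral}
\sigma(f)=\int_{[0,1]}\avar_s(f)\,\lambda(ds)+\tau(a_f),
\end{equation}
where $\lambda\in\Pc([0,1])$ and $\tau$ is a positive linear functional on $\Ac_E$ vanishing on bounded functions. The last term depends only on the growth of $\avar_s(f)$ as $s\downarrow0$. By (F1), these functionals belong to $\Sigma(E)$ and are nondecreasing with respect to $\preceq$.

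\begin{theorem}
\label{t:icx}
Let $\Xc$ be any nonempty Polish space. A risk form $\rho:\Db_E\to\Rb$ is comonotonically convex and consistent with the increasing convex order if and only if, for all $[Z,P]\in\Db_E$,
\begin{equation}
\label{dual-icx}
\rho[Z,P]=\max_{\sigma\in\Dc_\rho\cap\Sigma_\preceq(E)}\big\{\sigma[Z,P]-\rho^*(\sigma)\big\}.
\end{equation}
In particular, every such form is convex.
\end{theorem}
\begin{proof}
Sufficiency is clear. We prove necessity in three steps.

\emph{Step 1.} Let $\varPsi,\varPsi_1,\dots,\varPsi_k$ be quantile functions of models, and let $t_i\ge0$ with $\sum_i t_i=1$. We show that
\begin{equation}
\label{Jensen}
a_\varPsi\le\sum_i t_i\,a_{\varPsi_i}\ \Longrightarrow\ R(\varPsi)\le\sum_i t_iR(\varPsi_i).
\end{equation}
If $\Xc$ is infinite, the quantile functions of models are the nondecreasing elements of $E$ or of $E_d$. They form a convex set, on which $R$ is convex by Lemma \ref{l:real}. The premise means that $\varPsi\preceq\sum_i t_i\varPsi_i$, and \eqref{Jensen} follows.

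If $\Xc$ is finite, the function $\sum_i t_i\varPsi_i$ may have too many values. Consider the intervals of constancy of $\varPsi$, of which there are at most $|\Xc|$. Let $\bar\varPsi_i$ be obtained by averaging $\varPsi_i$ over each of them. Then $\bar\varPsi_i$ is nondecreasing, and $\bar\varPsi_i\preceq\varPsi_i$ by Jensen's inequality. We have $L_{\bar\varPsi_i}(s)=L_{\varPsi_i}(s)$ whenever $1-s$ is an endpoint of one of the intervals. Between such points, $L_\varPsi$ and all $L_{\bar\varPsi_i}$ are affine. Therefore $\varPsi\preceq\sum_i t_i\bar\varPsi_i$. By Lemma \ref{l:real}, $R$ is convex on the nondecreasing step functions of this partition, and so
\[
R(\varPsi)\le R\Big(\sum_i t_i\bar\varPsi_i\Big)\le\sum_i t_iR(\bar\varPsi_i)\le\sum_i t_iR(\varPsi_i).
\]

\emph{Step 2.} For $u\in\Ac_E$, define
\[
F(u)=\inf\Big\{\sum_i t_iR(\varPsi_i):\ u\le\sum_i t_i\,a_{\varPsi_i}\Big\},
\]
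over all finite families as in Step 1. An admissible family exists. Indeed, if $u\le a_f$, we can use $\varPhi[\lceil f\rceil]$ when $\Xc$ is infinite, and a constant when $\Xc$ is finite. Averaging any family admissible for $u$ with a fixed family admissible for $-u$ gives a family admissible for $0$. Thus \eqref{Jensen} implies that $F(u)>-\infty$. By construction, $F$ is convex, monotonic, and translation equivariant. By \eqref{Jensen}, $F(a_\varPsi)=R(\varPsi)$ for the quantile function $\varPsi$ of every model.

Fix such a $\varPsi$, and let $\ell$ be a subgradient of $F$ at $a_\varPsi$. Put $\sigma(f)=\ell(a_f)$. The subgradient inequality states that $\sigma[\cdot,\cdot]-\rho[\cdot,\cdot]$ attains its maximum over $\Db_E$ at the models with quantile function $\varPsi$. Hence \eqref{dual-icx} follows once we show that $\sigma\in\Sigma_\preceq(E)$.

\emph{Step 3.} By (F3) and the Riesz theorem, $\ell$ is given on $C[0,1]$ by a probability measure $\lambda$. For $u\ge0$ in $\Ac_E$, put $\tau(u)=\lim_{k\to\infty}\ell((u-k)_+)$. This functional is positively homogeneous. It is additive, because for $u,v\ge0$ and $k\ge0$,
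\[
(u+v-2k)_+\le(u-k)_++(v-k)_+\le(u+v-k)_+.
\]
It thus extends to a positive linear functional on $\Ac_E$ that vanishes on bounded functions. Every $a_f$ is nonincreasing, is bounded below, and tends to $\avar_0(f)$ at $0$. Therefore $\min(a_f,k)\in C[0,1]$ and
\[
\ell(a_f)=\int_{[0,1]}\min\big(\avar_s(f),k\big)\,\lambda(ds)+\ell\big((a_f-k)_+\big).
\]
Letting $k\to\infty$ gives \eqref{icx-spectral}.
\end{proof}

For $E=\Lc_\infty$, we have $\tau=0$. Formula \eqref{icx-spectral} then reads $\sigma(f)=\int_{(0,1]}\varPhi[f]\,d\mu$, where $\mu$ has the nondecreasing density $p\mapsto\int_{(1-p,1]}s^{-1}\lambda(ds)$ and the atom $\lambda\{0\}$ at $1$. We recover the dual and Kusuoka representations of \cite[Sect.~3]{DR}, with the supremum attained and with no condition on the cardinality of $\Xc$.

\subsection{The Role of the Tail Terms}
\label{s:tails}

We say that $f\in E$ has \emph{negligible tails} if a nonnegative $g\in E$ exists such that, for every $\varepsilon>0$, we have $|f|\le\varepsilon g+k$ for some constant $k$. Let $\varLambda_\rho$ be the convex set of measures $\lambda\in\Pc([0,1])$ that represent some $\sigma\in\Dc_\rho$ on $\Lc_\infty$. Let $\beta(\lambda)$ be the infimum of $\rho^*(\sigma)$ over all such $\sigma$.

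\begin{corollary}
\label{c:classical}
Suppose $\rho$ satisfies the conditions of Theorem \ref{t:main} or Theorem \ref{t:icx}. If $\varPhi[Z,P]$ has negligible tails, then
\begin{equation}
\label{classical}
\rho[Z,P]=\max_{\lambda\in\varLambda_\rho}\bigg\{\int_{[0,1]}\avar_s[Z,P]\,\lambda(ds)-\beta(\lambda)\bigg\},
\end{equation}
with $\beta=0$ in the positively homogeneous case. This applies to all models if $E$ is a Banach lattice in which $\|(|f|-k)_+\|\to0$ for every $f$. In particular, it applies to $\Lc_p$, $1\le p\le\infty$, and to Orlicz hearts.
\end{corollary}
\begin{proof}
If $|f|\le\varepsilon g+k$, then $(\pm f-k)_+\le\varepsilon g$. Since $-\sigma(-h)\le\sigma(h)$ for all $h$, we obtain $0\le\tau^\pm_\sigma(f)\le\varepsilon\sigma(g)$. Both tail terms thus vanish. Formula \eqref{classical} follows from \eqref{structure} and either \eqref{dual} or \eqref{dual-icx}.

For the last assertion, choose increasing numbers $k_j\ge0$ with $\|(|f|-k_j)_+\|\le2^{-j}$. Then $g=\sum_j(|f|-k_j)_+$ belongs to $E$, and $|f|\le g/N+k_N$ for every $N$.
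\end{proof}

For convex risk measures on these spaces and a fixed atomless measure, the formula is known (see \cite{GLMX,CGLL}). The next example treats a product domain of the kind proposed in \cite{DR}.

\begin{example}
Let $\Xc=\Rb^d$ and $0<q\le p<\infty$. Consider forms defined only for Borel functions with $|Z(x)|\le C_Z(1+|x|)^q$ and for measures with a finite $p$th moment. The quantile functions of these models belong to $E=\Lc_{p/q}$.

Lemma \ref{l:real} holds within this smaller domain. Given $f,g\in E$ and a unit vector $e$, define the Borel injection
\[
j(t)=\Big(t+\big\lfloor(|f(t)|+|g(t)|)^{1/q}\big\rfloor\Big)e,\quad t\in I.
\]
Put $P=m\circ j^{-1}$. Let $(Z,V)=(f,g)\circ j^{-1}$ on $j(I)$, and $(Z,V)=(f,g)(1/2)$ elsewhere. Then $P$ has a finite $p$th moment, and $Z$ and $V$ satisfy the growth condition. The proofs above therefore apply unchanged. Under either set of axioms, \eqref{classical} holds on the entire product domain.
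\end{example}

The following two examples show that neither tail term can be dropped in general.

\begin{example}
This is a variant of \cite[Ex.~2.1]{CGLL}. Let $\Xc$ be infinite, and let $E$ consist of all $f$ with $\int e^{c|f|}\,dm<\infty$ for some $c>0$. Put
\[
R(f)=\int f\,dm+\limsup_{s\downarrow0}\frac{\avar_s(f)}{\ln(1/s)}.
\]
This is finite, because $\exp(c\,\avar_s(|f|))\le s^{-1}\int e^{c|f|}\,dm$ by Jensen's inequality. By (F1), the form $R(\varPhi[Z,P])$ is sublinear and satisfies the conditions of Theorem \ref{t:icx}.

If $f$ has the standard exponential distribution, then $\avar_s(f)=1+\ln(1/s)$. Hence $R(f)=2$, while $\sup_kR(\min(f,k))=1$. For a functional of the form \eqref{classical}, these two numbers coincide by monotone convergence, even if the maximum is replaced with a supremum. The same gap occurs for $\lceil f\rceil$, which is available when $\Xc$ is countable.
\end{example}

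\begin{example}
This construction follows the idea of Dixmier's traces \cite{Dix}. Let $\Xc$ be uncountable, and let $E$ consist of all $f$ with $m\{|f|>k\}=O(1/(k\ln^2k))$ as $k\to\infty$. Then $\int_{\{|f|>k\}}|f|\,dm=O(1/\ln k)$, so the functional
\[
N(f)=\limsup_{k\to\infty}\ \ln k\int_{\{|f|>k\}}f\,dm
\]
is finite. Replacing $\{|f|>k\}$ with a larger set of measure $O(1/(k\ln^2k))$ changes the integral by $O(1/\ln^2k)$ and does not affect $N(f)$. We may thus use common sets for finitely many functions. It follows that $N$ is monotonic, sublinear, and unaffected by additive constants. Theorem \ref{t:main} applies to the form given by $R(f)=\int f\,dm+N(f)$.

Take $f\le0$ with $m\{f<-k\}=1/(k\ln^2k)$ for $k\ge e$. Then $N(f)=-1$, so $R(f)<\int f\,dm$. The form is not consistent with the increasing convex order, and Theorem \ref{t:icx} does not cover it. In \eqref{Kusuoka}, the integral is at least $\int f\,dm$, while $\tau_\sigma^+(f)=0$ and $\rho^*(\sigma)=0$. Consequently, $\tau_\sigma^-(f)\ge1$ for every $\sigma\in\Dc_\rho$.
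\end{example}

\section{Risk Forms on Finite Spaces}
\label{s:finite}

It remains to find what part of Theorem \ref{t:main} survives on a finite space. Throughout this section, $|\Xc|=n\ge3$, and $\rho$ is law invariant, monotonic, and convex. The functional $R$ is defined on functions with at most $n$ values. Its convexity and monotonicity may be used for pairs $(f,g)$ with at most $n$ joint values.

Approximating a conditional expectation by averages of equidistributed functions is a standard device (see \cite{JST,GLMX}). We carry it out with one spare state.

\begin{lemma}
\label{l:merge}
Let $f$ be constant on the cells of a partition of $I$ into at most $n-1$ sets. If $\bar f$ is obtained by averaging $f$ over the union of two cells, then $R(\bar f)\le R(f)$.
\end{lemma}
\begin{proof}
Let the cells be $A$ and $B$, with $m(A)\ge m(B)>0$. Choose $A'\subset A$ with $m(A')=m(B)$. Exchanging the values of $f$ on $A'$ and $B$ gives $f'\sim f$, and the pair $(f,f')$ has at most $n$ values. Hence $f_1=(f+f')/2$ satisfies $R(f_1)\le R(f)$.

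If $A\setminus A'$ is null, then $f_1=\bar f$. Otherwise, $f_1$ is constant on $A\setminus A'$ and on $A'\cup B$. Its integral over $A\cup B$ is that of $f$, and the difference of its two values there is halved. We repeat the operation with these two cells. We either reach $\bar f$, or obtain functions $f_j$ with $R(f_j)\le R(f)$ and $\|f_j-\bar f\|_\infty\to0$. Each pair $(f_j,\bar f)$ has at most $n-1$ values, so $R(\bar f)\le R(f_j)+\|f_j-\bar f\|_\infty$. The assertion follows.
\end{proof}

\begin{theorem}
\label{t:finite}
A convex set $\varLambda\subset\Pc([0,1])$ and a function $\beta:\varLambda\to\Rb_+$ exist such that
\begin{equation}
\label{finite}
\rho[Z,P]=\max_{\lambda\in\varLambda}\bigg\{\int_{[0,1]}\avar_s[Z,P]\,\lambda(ds)-\beta(\lambda)\bigg\}
\end{equation}
for all models whose distribution has at most $n-2$ atoms. If $\rho$ is positively homogeneous, then $\beta=0$.
\end{theorem}
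\begin{proof}
The functional $R$ defines a convex risk form on a space of $n-2$ points. By Theorem \ref{t:icx} and Corollary \ref{c:classical}, it suffices to show that this form is consistent with the increasing convex order.

Let $g\preceq f$ be nondecreasing step functions. Denote the sets of jump points of $f$ and $g$ by $S$ and $T$, respectively, and assume that $|S|,|T|\le n-3$. For a finite set $K\subset I$, let $f_K$ be obtained by averaging $f$ over the components of $I\setminus K$. We prove that
\[
R(g)\le R(f_T)\le R(f).
\]

\emph{Step 1: $R(f_T)\le R(f)$.} Starting from $K=S$, we reach $K=T$ by inserting the points of $T\setminus S$ and deleting those of $S\setminus T$. Call two points \emph{neighbors} if they are consecutive in $S\cup T$. We allow a deletion only when $|K|\le n-2$ and all neighbors of the deleted point that belong to $T$ are already in $K$. By Lemma \ref{l:merge}, such a deletion does not increase $R(f_K)$.

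Under this rule, an insertion does not change $f_K$. To see this, let $t\in T\setminus K$, and let $(s,s')$ be the component of $I\setminus S$ containing $t$. If $s$ has been deleted, its right neighbor belongs to $T\cap K$ and lies in $(s,t)$. The symmetric statement holds for $s'$. In all cases, the component of $I\setminus K$ containing $t$ lies within $(s,s')$, where $f$ is constant.

It remains to order the operations. Suppose $K\ne T$ and $|K|\le n-3$. If $|K|<|T|$, we insert any point of $T\setminus K$. Otherwise, $K\setminus T\ne\emptyset$ and $|T\setminus K|\le|K\setminus T|$. Then some point of $K\setminus T$ has at most one neighbor in $T\setminus K$. Indeed, if all had two, their right neighbors and the left neighbor of the smallest of them would be $|K\setminus T|+1$ distinct points of $T\setminus K$. We insert that neighbor, if there is one, and delete the point. In both cases, the bound $|K|\le n-3$ holds again, and the symmetric difference of $K$ and $T$ decreases. The process thus ends at $K=T$.

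\emph{Step 2: $R(g)\le R(f_T)$.} Let $p_1,\dots,p_r$ be the lengths of the components of $I\setminus T$, from left to right. Let $y_1<\dots<y_r$ and $z_1,\dots,z_r$ be the values of $g$ and $f_T$ on them. On the step functions of this partition, $R$ is a convex and monotonic function of $r$ variables. Let $(p_j\xi_j)_{j=1}^r$ be a subgradient at $y$; then $\xi_j\ge0$.

Averaging $g$ over the $j$th and $(j+1)$st intervals increases $y_j$ by $c/p_j$ and decreases $y_{j+1}$ by $c/p_{j+1}$, for some $c>0$. By Lemma \ref{l:merge} and the subgradient inequality, $c(\xi_j-\xi_{j+1})\le0$. The sequence $\xi$ is therefore nondecreasing. By (F1), $\sum_{j\ge i}p_j(z_j-y_j)\ge0$ for every $i$. With $\xi_0=0$, we conclude that
\[
R(f_T)-R(g)\ge\sum_{j=1}^r p_j\xi_j(z_j-y_j)=\sum_{i=1}^r(\xi_i-\xi_{i-1})\sum_{j\ge i}p_j(z_j-y_j)\ge0.\qedhere
\]
\end{proof}

The number of atoms in Theorem \ref{t:finite} cannot be increased.

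\begin{theorem}
\label{t:sharp}
For every $n\ge3$, a law invariant, monotonic, convex, and positively homogeneous risk form on $n$ points exists that has no representation \eqref{finite} valid for all models with $n-1$ values.
\end{theorem}
\begin{proof}
Put $r=n-3$, $\delta=1/12$, and $J_0=(\delta,3\delta)$. Choose disjoint open intervals $J_1,\dots,J_r$ in $(1/2,1)$, with midpoints $c_1,\dots,c_r$. For $J_j=(a,b)$, let
\[
D_j(f)=L_f\Big(\frac{a+b}2\Big)-\frac{L_f(a)+L_f(b)}2.
\]
Since $L_f$ is concave, $D_j\ge0$. Define
\[
U_j(f)=\frac1{2\delta+\sum_{i=1}^r c_i}\bigg(\frac{L_f(\delta)+L_f(3\delta)}2+\sum_{i=1}^rL_f(c_i)-D_j(f)\bigg),\quad j=0,\dots,r,
\]
and $\rho[Z,P]=\max_{0\le j\le r}U_j[Z,P]$.

For $j\ge1$, $U_j$ is a mixture of Average Values at Risk. Up to the normalizing factor, $U_0(f)$ equals $H(f)+\sum_iL_f(c_i)$, where
\[
H(f)=L_f(\delta)-L_f(2\delta)+L_f(3\delta).
\]
The value $H[Z,P]$ is the Choquet integral of $Z$ with respect to $\gamma\circ P$, with
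\[
\gamma(s)=\min(s,\delta)-\min(s,2\delta)+\min(s,3\delta).
\]
The function $\gamma$ is nondecreasing and $1$-Lipschitz. It equals $s$ on $[0,\delta]$ and $2\delta$ on $[1/4,1]$. It is subadditive: if one argument is at most $\delta$, we use the Lipschitz bound, and otherwise we use $\gamma\le2\delta$. It follows that $\rho$ is a law invariant, monotonic, and positively homogeneous risk form, continuous in $Z$.

To prove convexity, fix $P$ and discard its null points. Consider $Z$ such that $U_0[Z,P]>U_j[Z,P]$ for all $j\ge1$. Then $D_j[Z,P]>0$ for $j\ge1$, so $\varPhi[Z,P]$ has at least $r$ jumps in $(0,1/2)$. Let $A$ be the set remaining after removal of the points at which $Z$ takes one of its $r$ smallest values. Then $|A|\le3$ and $P(A)>1/2$. For $Z'$ near $Z$, the values on $A$ still exceed all others. Hence $H[Z',P]$ is the Choquet integral of $Z'|_A$ with respect to the restriction of $\gamma\circ P$ to subsets of $A$.

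This restriction is submodular, that is,
\[
\gamma(P(B\cup B'))+\gamma(P(B\cap B'))\le\gamma(P(B))+\gamma(P(B')),\quad B,B'\subset A.
\]
For nested sets this is trivial, and for disjoint sets it is subadditivity. In the remaining case, $B\cup B'=A$ because $|A|\le3$. One of the sets, say $B$, then has $P(B)\ge1/4$. Thus $\gamma(P(B))=\gamma(P(B\cup B'))$, and monotonicity gives the inequality. The Choquet integral with respect to a monotone submodular set function is convex (see \cite{FS}). Therefore $\rho[\,\cdot\,,P]$, which equals $U_0$ near $Z$, is convex near $Z$.

Suppose $\rho[\,\cdot\,,P]$ exceeds its affine interpolant somewhere on a segment. Let $Z$ be the first point of the segment at which the excess is largest. We cannot have $\rho[Z,P]=U_j[Z,P]$ with $j\ge1$, because $U_j$ is a convex minorant of $\rho$. The excess is thus convex near $Z$. Having an interior maximum at $Z$, it is constant near $Z$, contrary to the choice of the first point. This proves convexity.

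Finally, for $b>0$, consider
\[
f=3\cdot\1_{(1-2\delta,1)}+b\sum_{j=1}^r\1_{(1-c_j,1)},\qquad
g=2\cdot\1_{(1-3\delta,1)}+b\sum_{j=1}^r\1_{(1-c_j,1)}.
\]
Both functions have $r+2=n-1$ values. We have $L_g\le L_f$, with equality on $[3\delta,1]$, and hence $g\preceq f$. Moreover, $D_0(f)=3\delta/2$, $D_0(g)=0$, and $D_j(f)=D_j(g)=b\,m(J_j)/4$ for $j\ge1$. For large $b$, we therefore have $R=U_0$ at both functions. Since
\[
H(g)-H(f)=2\gamma(3\delta)-3\gamma(2\delta)=\delta>0,
\]
we obtain $R(g)>R(f)$. By (F1), this is incompatible with \eqref{finite}.
\end{proof}

\section{Conclusions}

Kusuoka's theorem consists of two assertions, and they behave differently outside the class of bounded models. The reduction of a law invariant convex functional to comonotonically additive ones holds on every model space, with no continuity assumption. The identification of the latter with mixtures of Average Values at Risk holds only up to tail terms. With these terms included, the representation of \cite{DR} extends to all model spaces and all Polish state spaces. On finite spaces, consistency with the increasing convex order follows from the other axioms for models that leave two states to spare, and may fail for models that leave one.

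Our results concern real-valued forms. The tail functionals come from the Hahn--Banach theorem and are not explicit in general. Describing them for specific model spaces, and extending the disintegration formula of \cite{DR} to forms that contain them, are questions we have not addressed.

\end{document}
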